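\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}

\title{Beyond Adaptive Truncation: An Elementary Proof of Efficient Consumer Surplus Evaluation via Monotone Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bian, Biggs, Gao and Qi showed that three estimators of consumer surplus, based on cumulative propensity weights, on a fitted demand curve, and on both, are asymptotically normal with the efficient variance. This paper gives one short proof for all three. Its main ingredient is a chaining argument along increasing lower brackets. The increments are nonnegative, so their lower tails are sub-Gaussian, and a union bound replaces the bracketing central limit theorem and the adaptive truncation behind it. Efficiency follows from the doubly robust identity and one explicit family of submodels. The only limit theorem we use is the classical central limit theorem. The hypotheses are the original ones, together with a normalization of the balancing condition that the original proof uses tacitly and without which the statement is false.
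\end{abstract}

\section{Introduction}

An auditor of a pricing algorithm sees the price offered to each customer and whether the customer bought, but not what the customer would have paid. \citet{bbgq}, henceforth BBGQ, study how to estimate consumer surplus from such records when prices are randomized. They consider cumulative propensity weighting (CPW), an augmented version with cross-fitting (ACPW), and the direct method (DM). Their main result, Theorem~4 of that paper, says that each estimator is asymptotically normal with the variance of the efficient influence function (EIF).

The existing proof has two layers. The visible layer consists of three separate error expansions, three lemmas on the tangent space, and a differentiation of the surplus along point masses. The other layer is empirical process theory. The CPW and DM expansions invoke Lemma~19.24 of \citet{vdv}. Since the complexity assumption is a finite bracketing integral, this step rests on the central limit theorem of \citet{ossiander}, which is the deepest ingredient of the argument.

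We simplify both layers. For the second, we approximate each function from below by an \emph{increasing} sequence of lower brackets. An average of nonnegative variables has a sub-Gaussian lower tail governed by the second moment alone, so a union bound over the increments controls the empirical process from below. Changing signs controls it from above. This is Lemma~\ref{lem:chain}, which we prove in full. It needs no stopping rule for the chain and no weak convergence of processes.

The lemma also shortens the first layer, because it allows the function class to change with the sample size and with the training data. The three estimators then become three substitutions into a single expansion. The identity that gives the bias in this expansion also gives the pathwise derivative of the surplus, and tilting the data distribution by indicators of rectangles shows that the derivative is the EIF.

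\section{Related Work}

\subsection{Consumer Surplus Estimation}

The estimators and the results reproved here are those of BBGQ (their Theorems~1, 2 and~4). Dividing a binary response by the density of a randomized threshold goes back at least to \citet{lewbel}. \citet{magnac} obtain the efficiency bound in a related monotone binary model. In biostatistics the same observation scheme is called current status data, and \citet{vdlr} construct locally efficient estimators for it.

\subsection{Doubly Robust Estimation and Empirical Processes}

Augmented weighting is due to \citet{rrz}, and we use cross-fitting as in \citet{dml}. Identity~\eqref{eq:dr} below is a case of the identity for linear functionals of a regression in \citet[Section~2]{cns}. \citet{kennedy} reviews the resulting split into a bias and an empirical process term, and the use of a second-order identity to find a pathwise derivative. It is also known that a plug-in or weighting estimator which solves a suitable sample equation is an augmented estimator \citep{tmle,bruns}. We claim none of these ideas, and for ACPW alone our argument is essentially the standard one.

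Without sample splitting, the general treatments import empirical process theory, as BBGQ do; see \citet{hw} and \citet{kennedy}. Under $L_2$ bracketing, that theory uses the adaptive truncation of \citet{bass} and \citet{ossiander}, presented in \citet{pollard} and \citet[Lemma~19.34]{vdv}. There the chain is stopped at a level that depends on the sample point, so that Bernstein's inequality applies to each link, and the stopped remainders are bounded separately. The conclusion of our Lemma~\ref{lem:chain} is part of that theory. The lower-tail bound for nonnegative variables is also known \citep{maurer}. Our contribution is to make the chain monotone, so that this bound suffices. We are not aware of an earlier proof along these lines.

\subsection{Organization}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:rep} gives the basic identity, the estimators and the EIF. Section~\ref{sec:theory} states the main theorem, and Section~\ref{sec:conclusions} concludes. The remaining proofs are in the appendices.

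\section{Problem Formulation}\label{sec:problem}

A customer has features $X$ and an unobserved valuation $V$, is offered a price $P$, and makes the purchase decision $Y=\I(V>P)$. Prices lie in a closed interval $\calP\subseteq[0,\infty)$, and $P$ has conditional density $\pi_D(p\mid x)$. We observe $n$ independent copies of $\calD=(X,P,Y)$. A known target policy $\pi$ is a conditional distribution on $\calP$, discrete or continuous, with distribution function $F^\pi(p\mid x)$. Its surplus, assumed finite, is
\[
\calS(\pi)=\E\int_\calP (V-p)_+\,\pi(dp\mid X).
\]

\begin{assumption}[Ignorability]\label{a:ign}
Given $X$, the variables $P$ and $V$ are independent.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
$V$ takes values in $\calP$, and $\pi_D(p\mid x)>0$ for all $x$ and all $p\in\calP$.
\end{assumption}

Define the demand function, the cumulative propensity weight, and a linear operator by
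\[
\mu(x,p)=\Pr(V>p\mid X=x),\qquad
\omega(x,p)=\frac{F^\pi(p\mid x)}{\pi_D(p\mid x)},\qquad
Tf(x)=\int_\calP F^\pi(z\mid x)f(x,z)\,dz .
\]
Assumption~\ref{a:ign} gives $\E[Y\mid X,P]=\mu(X,P)$. By Fubini's theorem, $Tf(x)$ equals the iterated integral $\int\pi(dp\mid x)\int_{z\ge p}f(x,z)\,dz$ used by BBGQ.

Let $Q$ be the law of $\calD$. We write $Qg=\int g\,dQ$ and $\|g\|^2=Qg^2$, holding any estimated function fixed in the integral. For $I\subseteq\{1,\dots,n\}$, put $Q_Ig=|I|^{-1}\sum_{i\in I}g(\calD_i)$ and $\GG_I=|I|^{1/2}(Q_I-Q)$. The full-sample average is $Q_n$. All functions and estimators are measurable.

\section{Doubly Robust Representation and Estimation}\label{sec:rep}

For a candidate demand function $f(x,p)$ and a candidate weight $w(x,p)$, let
\[
\Gamma(f,w)=Tf(X)+w(X,P)\,\{Y-f(X,P)\}.
\]
This function of $\calD$ does not involve the unknown law $Q$.

\begin{theorem}\label{thm:id}
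Under Assumptions~\ref{a:ign} and~\ref{a:overlap}, $\calS(\pi)=Q[T\mu]=Q[\omega\mu]=Q[\omega Y]$. Whenever $\omega f$, $w\mu$ and $wf$ are integrable,
\begin{equation}\label{eq:dr}
Q\,\Gamma(f,w)=\calS(\pi)-Q[(f-\mu)(w-\omega)].
\end{equation}
\end{theorem}

\begin{proof}
Integrating $(V-p)_+=\int_\calP\I(p\le z)\I(V>z)\,dz$ over $p$ and $(X,V)$ gives $\calS(\pi)=Q[T\mu]$. The definition of $\omega$ says that
\begin{equation}\label{eq:T}
Tf(X)=\E[\omega f\mid X].
\end{equation}
Hence $\calS(\pi)=Q[\omega\mu]=Q[\omega Y]$ and $Q\,\Gamma(f,w)=Q[\omega f+w\mu-wf]$, which is~\eqref{eq:dr}.
\end{proof}

Given estimates $\widehat\mu$ and $\widehat\pi_D$, let $\widehat\omega=F^\pi/\widehat\pi_D$. For cross-fitting, split the indices into a fixed number of folds $I_1,\dots,I_K$ of nearly equal size. A superscript $-k$ marks an estimate computed without fold $k$. The three estimators are
\begin{gather*}
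\widehat\calS_{CPW}(\pi)=Q_n[\widehat\omega Y],\qquad
\widehat\calS_{DM}(\pi)=Q_n[T\widehat\mu],\\
\widehat\calS_{ACPW}(\pi)=\sum_{k=1}^K\frac{|I_k|}{n}\,Q_{I_k}\Gamma(\widehat\mu^{-k},\widehat\omega^{-k}).
\end{gather*}

To discuss efficiency we use one-sided paths, as in \citet[Section~25.3]{vdv}. A \emph{submodel} is a path $dQ_t=(1+tg_t)\,dQ$, for small $t\ge0$, of laws that arise under Assumptions~\ref{a:ign} and~\ref{a:overlap}. The $g_t$ are uniformly bounded and converge pointwise, as $t\downarrow0$, to the \emph{score} $g$. A \emph{gradient} is a mean-zero $\varphi\in L_2(Q)$ such that the surplus has derivative $Q[\varphi g]$ at $t=0$ along every submodel. The EIF is the gradient that lies in the closed linear span of the scores.

\begin{theorem}\label{thm:eif}
Let Assumptions~\ref{a:ign} and~\ref{a:overlap} hold, and suppose that
\[
\psi^\pi=\Gamma(\mu,\omega)-\calS(\pi)=T\mu+\omega(Y-\mu)-\calS(\pi)
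\]
is square integrable. Then $\psi^\pi$ is the only gradient of $\calS(\pi)$, and it is the EIF.
\end{theorem}

The proof is in Appendix~\ref{app:eif}. By uniqueness, admitting more paths along which the surplus remains differentiable cannot change the EIF.

\section{Theoretical Analysis}\label{sec:theory}

We keep the standing conditions of BBGQ: $\Sigma(\pi)=\operatorname{Var}(\psi^\pi)$ is finite, and all estimates satisfy $\widehat\pi_D>c$ and $|\widehat\mu|\le C$ for constants $c,C>0$.

\subsection{Required Assumptions}

We use the word Donsker in the sense of their Definition~2.

\begin{definition}
A bracket $[l,u]$ is the set of functions lying pointwise between $l,u\in L_2(Q)$, and its size is $\|u-l\|$. Let $N_{[\,]}(\epsilon,\calF)$ be the least number of brackets of size at most $\epsilon$ that cover $\calF$. The class $\calF$ is Donsker if $\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\calF)}\,d\epsilon<\infty$.
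\end{definition}

\begin{assumption}[CPW]\label{a:cpw}
(i) $\|\widehat\omega-\omega\|=o_p(1)$.
(ii) $\widehat\pi_D$ lies in a fixed Donsker class $\Pi$.
(iii) There are basis functions $\phi(x,p)\in\mathbb R^L$ and coefficients $\beta\in\mathbb R^L$ with $\sup|\mu-\phi^\top\beta|=O(L^{-s/d})$, where $s,d>0$ are fixed.
(iv) The imbalance $\rho_n=Q_n[T\phi-\widehat\omega\phi]$ satisfies $\beta^\top\rho_n=o_p(n^{-1/2})$.
\end{assumption}

BBGQ state (iv) as $\|\rho_n\|_2=o_p(n^{-1/2})$, and their proof passes directly from this to $\beta^\top\rho_n=o_p(n^{-1/2})$. That step presumes a normalized basis with $\|\beta\|_2=O(1)$, which holds, for instance, if the eigenvalues of $Q[\phi\phi^\top]$ stay away from zero. For any such basis their condition implies ours. Example~\ref{ex} shows that the normalization cannot be omitted.

\begin{assumption}[ACPW]\label{a:acpw}
$\pi_D>c$, and for each $k$, $\|\widehat\mu^{-k}-\mu\|=O_p(n^{-\alpha_1})$ and $\|\widehat\omega^{-k}-\omega\|=O_p(n^{-\alpha_2})$, where $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2>1/2$.
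\end{assumption}

\begin{assumption}[DM]\label{a:dm}
(i) $\|\widehat\mu-\mu\|=o_p(1)$.
(ii) $\widehat\mu$ lies in a fixed Donsker class $\mathcal R$.
(iii) $Q_n[\omega(\widehat\mu-Y)]=o_p(n^{-1/2})$.
(iv) $\pi_D>c$.
\end{assumption}

\subsection{Asymptotic Normality}

\begin{theorem}[Theorem 4 of BBGQ]\label{thm:main}
Let Assumptions~\ref{a:ign} and~\ref{a:overlap} hold, and let $\widehat\calS$ be one of the following:
\begin{itemize}
\item[(i)] $\widehat\calS_{CPW}(\pi)$, under Assumption~\ref{a:cpw} with $L\gg n^{d/(2s)}$;
\item[(ii)] $\widehat\calS_{ACPW}(\pi)$, under Assumption~\ref{a:acpw};
\item[(iii)] $\widehat\calS_{DM}(\pi)$, under Assumption~\ref{a:dm}.
\end{itemize}
Then
\begin{equation}\label{eq:linear}
\widehat\calS-\calS(\pi)=Q_n\psi^\pi+o_p(n^{-1/2}),
\end{equation}
and $\sqrt n\,\{\widehat\calS-\calS(\pi)\}\to\mathcal N(0,\Sigma(\pi))$ in distribution, where $\Sigma(\pi)$ is the variance of the EIF.
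\end{theorem}

The proof is in Appendix~\ref{app:main}. It gives slightly more for CPW. Under Assumption~\ref{a:cpw}(i)--(iii), it is enough that $L\to\infty$ and $L^{-s/d}\|\widehat\omega-\omega\|=o_p(n^{-1/2})$ to obtain
\begin{equation}\label{eq:cpw}
\widehat\calS_{CPW}(\pi)-\calS(\pi)=Q_n\psi^\pi-\beta^\top\rho_n+o_p(n^{-1/2}).
\end{equation}
So, given the other conditions, our form of Assumption~\ref{a:cpw}(iv) is necessary as well as sufficient for~\eqref{eq:linear}.

\begin{example}[The basis must be normalized]\label{ex}
Take no covariates, and let $V$, $P$ and $\pi$ be uniform on $[0,1]$, so that $\mu(p)=1-p$ and $\omega(p)=p$. Let $\widehat\pi_D=\pi_D$, $L=n$, $s=d$, $\phi(p)=L^{-1}(1,p,\dots,p^{L-1})^\top$ and $\beta=L(1,-1,0,\dots,0)^\top$. Then $\phi^\top\beta=\mu$, and Assumption~\ref{a:cpw}(i)--(iii) holds. Each coordinate of $\rho_n$ has mean zero and variance at most $1/(nL^2)$, so $\|\rho_n\|_2=O_p(1/n)$. Yet $\widehat\calS_{CPW}(\pi)=Q_n[PY]$ has asymptotic variance $\frac1{12}-\frac1{36}=\frac1{18}$, whereas $\Sigma(\pi)=\int_0^1p^3(1-p)\,dp=\frac1{20}$.
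\end{example}

\section{Conclusions}\label{sec:conclusions}

Up to terms that the assumptions make negligible, CPW, ACPW and DM average the same function $\Gamma$ at three different arguments. Identity~\eqref{eq:dr} gives the bias of that average, and a monotone chain controls its fluctuation. Lemma~\ref{lem:chain} uses nothing about pricing, so it applies equally to other semiparametric problems whose estimated scores lie in a bounded class with a finite bracketing integral.

\appendix

\section{Auxiliary Results}

In this appendix, $I$ is a nonrandom set of $m$ indices.

\begin{lemma}[Monotone Chaining]\label{lem:chain}
Fix $B,\eta>0$ and integers $N_j\ge1$ with $\sum_{j\ge1}2^{-j}\sqrt{\log N_j}<\infty$. There are $\delta>0$ and $m_0$, depending only on these numbers, with the following property. Let $\calG$ be a class of functions with $|g|\le B$ that is covered, for each $j\ge1$, by $N_j$ brackets of size at most $2^{-j}$. If $m\ge m_0$, then outside an event of probability at most $\eta$,
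\[
|\GG_Ig|\le\eta\qquad\text{for all } g\in\calG \text{ with } \|g\|\le\delta .
\]
\end{lemma}

\begin{proof}
For $\sigma,r>0$ and a function $h$ with $\|h\|\le\sigma$ and $h\ge-\sigma\sqrt m/r$, we have
\begin{equation}\label{eq:tail}
\Pr(\GG_Ih<-2\sigma r)\le e^{-r^2}.
\end{equation}
Indeed, let $\lambda=r/(\sigma\sqrt m)$. Since $e^y\le1+y+y^2$ for $y\le1$, we get $Qe^{-\lambda h}\le\exp(-\lambda Qh+\lambda^2\sigma^2)$. By independence $\E\exp(-r\,\GG_Ih/\sigma)\le e^{r^2}$, and Markov's inequality gives~\eqref{eq:tail}.

Put $\sigma_j=2^{1-j}$ and $r_j=\sqrt{j+\log(N_1\cdots N_j)}$. As $r_j\le\sqrt j+\sum_{i\le j}\sqrt{\log N_i}$, the series $\sum\sigma_jr_j$ converges. Choose $k$ with $\sum_{j\ge k}2\sigma_jr_j\le\eta$ and $\sum_{j\ge k}e^{-j}\le\eta/2$. Set $\delta=2^{-k}$ and $m_0=(Br_k/\sigma_k)^2$.

Let $g\in\calG$ with $\|g\|\le\delta$. For each $j$, let $l_j$ be the lower end of a bracket of the $j$th cover that contains $g$, and define
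\[
g_j=\max(-B,l_1,\dots,l_j),\qquad h_k=g_k,\qquad h_j=g_j-g_{j-1}\quad(j>k).
\]
Then $g_j\le g$ and $\|g-g_j\|\le2^{-j}$. Moreover $h_k\ge-B$, and $0\le h_j\le g-g_{j-1}$ for $j>k$. So for every $j\ge k$ we have $\|h_j\|\le\sigma_j$, and \eqref{eq:tail} applies to $h_j$ with $(\sigma_j,r_j)$.

As $g$ varies, $h_j$ ranges over at most $N_1\cdots N_j=e^{r_j^2-j}$ functions. Hence, outside an event of probability at most $\sum_{j\ge k}e^{-j}\le\eta/2$, we have $\GG_Ih_j\ge-2\sigma_jr_j$ for all these $g$ and all $j\ge k$. Since $g-g_J\ge0$, it follows that
\[
\GG_Ig=\sum_{j=k}^J\GG_Ih_j+\GG_I(g-g_J)\ \ge\ -\eta-\sqrt m\,Q(g-g_J)\ \ge\ -\eta-\sqrt m\,2^{-J}.
\]
Letting $J\to\infty$ gives $\GG_Ig\ge-\eta$. The same argument for $-\calG$ gives the upper bound.
\end{proof}

\begin{lemma}[Common Expansion]\label{lem:exp}
Fix $M\ge1$ and a nonincreasing integer-valued function $N\ge1$ with $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$. Let $\calF$ and $\calW$ be classes of functions of $(x,p)$, bounded in absolute value by $M$, with bracketing numbers at most $N(\epsilon)$. The classes may depend on $n$ and on the observations outside $I$. Suppose that $\omega\le M$ almost surely, that $m\to\infty$, and that $\widehat f\in\calF$ and $\widehat w\in\calW$ satisfy $\|\widehat f-\mu\|+\|\widehat w-\omega\|=o_p(1)$. Then
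\[
Q_I\Gamma(\widehat f,\widehat w)-\calS(\pi)=Q_I\psi^\pi-Q[(\widehat f-\mu)(\widehat w-\omega)]+o_p(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:dr}, the remainder is exactly $m^{-1/2}\GG_I\widehat g$, where $\widehat g=\Gamma(\widehat f,\widehat w)-\Gamma(\mu,\omega)$. This function lies in
\[
\calG=\{\Gamma(f,w)-\Gamma(\mu,\omega):f\in\calF,\ w\in\calW\}.
\]
Discarding a null set, we may assume that $\omega\le M$ and, by~\eqref{eq:T}, that $T1\le M$. Then $\calG$ is bounded by $6M^2$.

Suppose that $f,f',w,w'$ are bounded by $M$, with $|f-f'|\le a$ and $|w-w'|\le b$ for functions $a$ and $b$. Then
\[
|\Gamma(f,w)-\Gamma(f',w')|\le\Delta:=Ta+Ma+2Mb,\qquad \|\Delta\|\le2M(\|a\|+\|b\|),
\]
because $\|Ta\|\le M\|a\|$ by~\eqref{eq:T}. This bound has two consequences. First, $\|\widehat g\|=o_p(1)$. Second, take brackets of size at most $\epsilon$ for $\calF$ and $\calW$, with widths $a$ and $b$, and fix members $f'\in\calF$ and $w'\in\calW$ in them. For all $f\in\calF$ and $w\in\calW$ in these brackets, $\Gamma(f,w)$ lies between $\Gamma(f',w')\pm\Delta$. Thus $N_{[\,]}(8M\epsilon,\calG)\le N(\epsilon)^2$.

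Condition on the observations outside $I$, and apply Lemma~\ref{lem:chain} with $B=6M^2$ and $N_j=N(2^{-j}/(8M))^2$. The required series converges by comparison with the integral. For each $\eta>0$, the resulting $\delta$ and $m_0$ are nonrandom, so for large $n$
\[
\Pr(|\GG_I\widehat g|>\eta)\le\eta+\Pr(\|\widehat g\|>\delta)=\eta+o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:eif}: The Efficient Influence Function}\label{app:eif}

\begin{proof}
\emph{The function $\psi^\pi$ is a gradient.} It has mean zero by~\eqref{eq:dr}. Along a submodel, all marginal and conditional densities change by factors $1+O(t)$, uniformly in their arguments. Hence $\mu_t=\mu\{1+O(t)\}$ and $\omega_t=\omega\{1+O(t)\}$. Apply~\eqref{eq:dr} under the law $Q_t$, with $(f,w)=(\mu,\omega)$. Since $Q[\omega\mu]<\infty$, the surplus $\calS_t(\pi)$ under $Q_t$ satisfies
\[
\calS_t(\pi)-\calS(\pi)=Q_t\psi^\pi+Q_t[(\mu-\mu_t)(\omega-\omega_t)]=t\,Q[\psi^\pi g_t]+O(t^2).
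\]
By dominated convergence, the derivative at zero is $Q[\psi^\pi g]$.

\emph{The scores span a dense set of mean-zero functions.} Consider a rectangle
\[
U=\{X\in A,\ P<v,\ Y\ge y\},\qquad A\text{ measurable},\quad v\in(0,\infty],\quad y\in\{0,1\},
\]
and the path $dQ_t\propto(1+t\,\I_U)\,dQ$, whose score is $\I_U-Q(U)$. The price density stays positive. If $y=0$, then $\mu_t=\mu$. If $y=1$, then
\[
\mu_t=\frac{\kappa\mu}{\kappa\mu+1-\mu},\qquad \kappa=1+t\,\I(x\in A,\ p<v).
\]
This ratio is continuous and nondecreasing in $\kappa$ and $\mu$, which are both nonincreasing and right-continuous in $p$. Also $\mu_t\le(1+t)\mu$. So $\mu_t(x,\cdot)$ is again the survival function of a law on $\calP$. Drawing $(X,P)$ from $Q_t$, and then $V$ from this law independently of $P$ given $X$, reproduces $Q_t$. The path is therefore a submodel.

A mean-zero $\varphi\in L_2(Q)$ orthogonal to these scores has $Q[\varphi\,\I_U]=0$ for every rectangle. The rectangles are closed under intersection and generate the $\sigma$-field, so $\varphi=0$. Thus the gradient is unique and lies in the closed span of the scores.
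\end{proof}

The same proof gives the other two formulas in Theorem~2 of BBGQ. For $\calS(\pi_D)$, take $\omega=F^{\pi_D}/\pi_D$ and replace $Tf(X)$ in $\Gamma$ by $\int_\calP\I(z\ge P)f(X,z)\,dz$. This term does not involve $Q$ and has mean $Q[\omega f]$, so~\eqref{eq:dr} still holds, as does $\omega_t=\omega\{1+O(t)\}$. The EIF of $\calS(\pi)-\calS(\pi_D)$ follows by subtraction.

\section{Proof of Theorem \ref{thm:main}: Asymptotic Normality}\label{app:main}

\begin{proof}
Apply Lemma~\ref{lem:exp} with $M=\max(2,C,1/c)$ and the following choices.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
 & $I$ & $(\widehat f,\widehat w)$ & $\calF$ & $\calW$ & $\|\widehat f-\mu\|\,\|\widehat w-\omega\|$\\
\midrule
CPW & all & $(\phi^\top\beta,\widehat\omega)$ & $\{\phi^\top\beta\}$ & $\calW_\Pi$ & $o_p(L^{-s/d})$\\
ACPW & $I_k$ & $(\widehat\mu^{-k},\widehat\omega^{-k})$ & $\{\widehat\mu^{-k}\}$ & $\{\widehat\omega^{-k}\}$ & $O_p(n^{-\alpha_1-\alpha_2})$\\
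DM & all & $(\widehat\mu,\omega)$ & $\{f\in\mathcal R:|f|\le C\}$ & $\{\omega\}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Here $\calW_\Pi=\{F^\pi/\max(q,c):q\in\Pi\}$. This class is Donsker, because $q\mapsto F^\pi/\max(q,c)$ is pointwise monotone and $c^{-2}$-Lipschitz, and so maps a bracket of size $\epsilon$ into one of size at most $\epsilon/c^2$. A class with one member needs one bracket. For ACPW and DM, $\pi_D>c$ gives $\omega\le1/c$. For CPW, $|\phi^\top\beta|\le2$ for large $n$, and $\omega\le1/c$ almost surely because $\|(\omega-1/c)_+\|\le\|\omega-\widehat\omega\|=o_p(1)$. In each row, $\widehat f$ and $\widehat w$ are consistent by assumption. So the lemma applies.

Every entry of the last column is $o_p(n^{-1/2})$. By the Cauchy--Schwarz inequality, in each row
\[
Q_I\Gamma(\widehat f,\widehat w)-\calS(\pi)=Q_I\psi^\pi+o_p(n^{-1/2}).
\]
Averaging over the folds gives~\eqref{eq:linear} for ACPW. For the other two estimators, the definition of $\Gamma$ gives
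\[
\widehat\calS_{CPW}(\pi)=Q_n\Gamma(\phi^\top\beta,\widehat\omega)-\beta^\top\rho_n,\qquad
\widehat\calS_{DM}(\pi)=Q_n\Gamma(\widehat\mu,\omega)+Q_n[\omega(\widehat\mu-Y)].
\]
The first equality proves~\eqref{eq:cpw}. The two trailing terms are $o_p(n^{-1/2})$ by Assumptions~\ref{a:cpw}(iv) and~\ref{a:dm}(iii), so~\eqref{eq:linear} holds in all three cases. The central limit theorem for $Q_n\psi^\pi$ gives the normal limit, and Theorem~\ref{thm:eif} identifies $\psi^\pi$ as the EIF.
\end{proof}

\end{document}
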